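# No Betting without Common Belief in Truth in Countable Belief Structures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hellman's no betting theorem for KD45 belief relates common delusional priors to agreeable bets when the state space is finite and there is weak common belief in truth. We remove the truth hypothesis and allow countably many states, keeping the set of players finite. Bets need only have finite expectations. Each player's losses may be subject to any state-dependent limit, finite or infinite, that is positive wherever the player is not deluded.

We prove that no common belief agreeable bet respects the limits if and only if the common belief set carries a common delusional prior, possibly improper, whose *exposure* is zero. Exposure is a minimum-cut quantity. In particular, we characterise the absence of agreeable bets when unbounded payoffs are allowed. For bounded limits, exposure determines exactly how much a type of positive prior weight can gain while no type expects to lose.

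## General Terms

Theory

## 1. INTRODUCTION

The reason that a common prior rules out betting is one of accounting: whatever one player expects to win, somebody must expect to lose. The accounting can fail in two ways.

Consider two traders, Alma and Boaz, and three equally likely states. Alma receives no information. Boaz has a faulty terminal that always tells him that state 1 has not occurred. (These are the beliefs of Example 2 in [Hellman (2013)].) Let Boaz pay Alma $L>0$ at state 1, and let Alma pay Boaz $L/4$ otherwise. Both expect to profit, and this is common belief. The loss has been placed at a state that the loser considers impossible.

Now let the states be $1,2,3,\dots$, with prior probabilities $2^{-k}$, and let the traders update correctly on the partitions

$$\Pi_A=1\,|\,2\,3\,|\,4\,5\,|\cdots,\qquad \Pi_B=1\,2\,|\,3\,4\,|\,5\,6\,|\cdots .$$

At state $k$, the trader whose cell is $\{k,k+1\}$ pays $3^k$ to the other. Again both always expect to profit. This is a form of the envelope puzzle of [Nalebuff (1989)]. Nobody is mistaken, but the loss is passed along an infinite chain.

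In both stories the bet depends on how much the traders can be made to pay. The first bet disappears if Boaz cannot be charged at state 1. The second disappears if payments are bounded. We show that delusion and infinite chains are the only ways in which players with a common delusional prior can agree to bet. We also determine exactly which limits on liability prevent them from doing so.

Our starting point is Theorem 1 of [Hellman (2013)], a no betting theorem for finite KD45 structures with weak common belief in truth. Our Theorem 1 holds at every state of every countable structure with finitely many players. It allows all liability limits that are positive at non-deluded states. Theorem 2 is a quantitative version.

The finite theory goes back to [Aumann (1976)], [Morris (1994)], [Samet (1998)] and [Feinberg (2000)]. Without the truth axiom it is due to [Bonanno and Nehring (1999)], who use standard priors. For countable spaces, [Hellman (2014)] shows that a space with only an improper common prior may or may not have a bounded agreeable bet. The work closest to ours is [Lehrer and Samet (2014)]. They characterise the absence of bounded agreeable bets in countable spaces, and show that a large class of spaces has unbounded agreeable bets despite a common prior. [Hellman and Pintér (2022)] and [Hellman and Pintér (2025)] treat bounded bets on general spaces.

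To our knowledge, no necessary and sufficient condition was known in countable spaces for unbounded bets or for state-dependent limits, even under the truth axiom. The main step in obtaining one is a theorem on flows to infinity in countable networks with no local finiteness or summability assumption (Lemma 3). Proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Belief Structures

Throughout, $I$ is a finite set of at least two players and $\Omega$ is a finite or countable set of states. A *probabilistic belief structure* gives each player a type function $t_i:\Omega\to\Delta(\Omega)$. Write $b_i(x)$ for the support of $t_i(x)$. Players are certain of their own beliefs:

$$y\in b_i(x)\ \Longrightarrow\ t_i(y)=t_i(x). \tag{1}$$

The *common belief set* $b^Q(x)$ consists of the states reachable from $x$ in one or more steps, where a step leads from $y$ to an element of $\bigcup_i b_i(y)$. We fix a state $\omega$ and put $X=b^Q(\omega)$.

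A *type* is a pair $v=(i,t_i(x))$ with $i\in I$ and $x\in X$. We write $i(v)$ for its player, $t_v$ for its distribution, and $B_v\subseteq X$ for the support of $t_v$. The set of types is $V$.

### 2.2 Delusion

Player $i$ is *deluded* at $x$ if $x\notin b_i(x)$. By (1), $x\in B_v$ holds exactly when $v$ is the type of $i(v)$ at $x$ and $i(v)$ is not deluded there. Distinct types of one player therefore have disjoint supports. Also by (1), every state of $X$ lies in some $B_v$.

## 3. BELIEF REVISION

The delusional revision of [Hellman (2013)] conditions a prior on $b_i(x)$, whether or not this set contains $x$. We use a local version of the resulting notion of prior.

*Definition 1.* A *common delusional prior at $\omega$*, or simply a *prior*, is a non-zero measure $\mu:X\to[0,\infty)$ such that for every type $v$,

$$\mu(B_v)<\infty\qquad\text{and}\qquad \mu(x)=\mu(B_v)\,t_v(x)\quad\text{for all }x\in B_v. \tag{2}$$

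It is *full* if it is positive throughout $X$, and *improper* if $\mu(X)=\infty$. ♦

When $X$ is finite, every prior can be normalised to a probability distribution. The full priors are those whose revision is defined for every type. Example 5 shows that improper priors cannot be avoided when $X$ is infinite.

## 4. COMMON BELIEF

*Definition 2.* The *belief graph* $\Gamma$ is the bipartite graph on $V\sqcup X$ in which $v$ and $x$ are adjacent when $x\in B_v$. A *component* is a connected component of $\Gamma$. It is *truthful* if no player is deluded at any of its states. ♦

Paths never repeat a vertex. By (2), a prior is either positive at all states of a component or zero at all of them. A component *carries a prior* if some prior is positive on it.

There is *strong common belief in truth* at $y$ if nobody is deluded at any state of $b^Q(y)$. By (1), this is equivalent to the definition in [Hellman (2013)]. There is *weak common belief in truth* at $\omega$ if there is strong common belief in truth at some $y\in X$.

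PROPOSITION 1. *There is weak common belief in truth at $\omega$ if and only if some component is truthful.*

## 5. AGREEMENT IN BELIEF STRUCTURES

### 5.1 Bets and Liability

*Definition 3.* A *bet* is a family $f=(f_i)_{i\in I}$ of real functions on $X$ such that $\sum_i f_i=0$ and $f_{i(v)}$ is $t_v$-integrable for every type $v$. The *gain* of $v$ is

$$E_v(f)=\sum_{x\in B_v}t_v(x)f_{i(v)}(x).$$

The bet is *common belief agreeable at $\omega$* if all gains are positive. It is *tolerable* if all gains are non-negative. Following [Morris (1994)], it is *acceptable* if it is tolerable and some gain is positive. ♦

Payoffs outside $X$ play no role and may be taken to be zero.

*Definition 4.* A *liability profile* is a family of functions $c_i:X\to[0,\infty]$ such that $c_i(x)>0$ whenever $i$ is not deluded at $x$. A bet is *feasible* if $f_i(x)\ge -c_i(x)$ for all $i$ and $x$. ♦

With $c\equiv\infty$ all bets are feasible. With $c\equiv1$ the feasible bets are, up to scale, the bounded ones.

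### 5.2 Exposure

A type $v_0$ can be paid at a state $x_1$ by a type $v_1$, who is compensated at $x_2$ by a type $v_2$, and so on. The next definition describes the chains along which nobody is left expecting the loss.

*Definition 5.* An *escape* from a type $v_0$ is one of the following.

1. An infinite path $v_0,x_1,v_1,x_2,\dots$ in $\Gamma$. Its *debts* are the pairs $(i(v_l),x_l)$ for $l\ge1$.
2. A finite path $v_0,x_1,\dots,v_{k-1},x_k$ in $\Gamma$, with $k\ge1$, together with a player $j$ who is deluded at $x_k$. Its *debts* are the pairs $(i(v_l),x_l)$ for $1\le l<k$, and $(j,x_k)$. ♦

*Definition 6.* Given a liability profile $c$ and a prior $\mu$, the *cost* of a set $S\subseteq I\times X$ is

$$\sum_{(i,x)\in S}\mu(x)c_i(x),$$

where $0\cdot\infty=0$. The *exposure* $e_\mu(v)$ is the infimum of the costs of sets that contain a debt of every escape from $v$. The prior is *sealed* if $e_\mu(v)=0$ for all $v\in V$. ♦

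Thus a prior is sealed when two conditions hold. No deluded player can be charged at a state of positive weight, and the infinite escapes can be intercepted at arbitrarily small cost. The second condition is a discrete analogue of the path families of modulus zero in [Fuglede (1957)].

### 5.3 KD45 No Betting

THEOREM 1. *Consider a probabilistic belief structure with finitely many players on a finite or countable state space. Let $\omega$ be any state and $c$ any liability profile.*

*(a) There is no feasible common belief agreeable bet at $\omega$ if and only if there is a sealed common delusional prior at $\omega$, possibly improper.*

*(b) There is no feasible acceptable bet if and only if there is a full sealed common delusional prior at $\omega$, possibly improper.*

[Hellman and Pintér (2025)] show that in infinite spaces the absence of bounded acceptable bets cannot in general be read off from the common prior probability distributions. Part (b) shows that in countable spaces it is always witnessed by a single sealed measure.

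Exposure also measures the size of the possible disagreement. Put

$$G(v)=\sup\{E_v(f): f\text{ is feasible and tolerable}\}.$$

THEOREM 2. *In the setting of Theorem 1, let $\mu$ be a prior and let $v$ be a type with $\mu(B_v)>0$. Then*

$$G(v)\le \frac{e_\mu(v)}{\mu(B_v)}, \tag{3}$$

*and $G(v)>0$ if and only if $e_\mu(v)>0$. Equality holds in (3) if every type in the component of $v$ has finite exposure, and in particular if $c$ is bounded.*

EXAMPLE 1. In the first story of the introduction, let Boaz's liability at state 1 be $L\in[0,\infty)$, and let all other liabilities be infinite. The uniform distribution is the only prior up to scale. The only escape from Alma's type has the single debt $(\text{Boaz},1)$, which costs $L/3$. This debt also belongs to every escape from Boaz's type. Hence a feasible common belief agreeable bet exists exactly when $L>0$, and the value of $G$ for Alma is $L/3$. ♦

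EXAMPLE 2. In the second story, let $u_0$ be the type with support $\{1\}$, and for $k\ge1$ let $u_k$ be the type with support $\{k,k+1\}$. Give both traders liability $c(k)>0$ at state $k$. The belief graph is the path $u_0,1,u_1,2,\dots$, and $\mu(k)=2^{-k}$ is the only prior up to scale. We have

$$e_\mu(u_m)=\inf_{k>m}2^{-k}c(k).$$

So a feasible common belief agreeable bet exists exactly when $\inf_k2^{-k}c(k)>0$. The limit $c(k)=2^k/k$ prevents all such bets, although it is not $\mu$-integrable. ♦

EXAMPLE 3. Equality in (3) can fail without the finiteness condition. Add to Example 2 a third player with a single type $v$, where $t_v=\mu$. Give everybody liability $2^k$ at state $k$, so that each pair $(i,k)$ costs 1. For every $k$ there is an escape from $v$ that uses only the states from $k$ onwards. Hence $e_\mu(v)=\infty$. However, a feasible tolerable bet satisfies

$$\sum_{k\le n}\mu(k)f_3(k)=-\sum_{k=0}^{n-1}\mu(B_{u_k})E_{u_k}(f)-\mu(n)f_{i(u_n)}(n)\le1$$

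for every $n$. Thus $G(v)\le1$. ♦

### 5.4 Three Special Cases

Call a bet *safe* if $f_i(x)\ge0$ whenever $i$ is deluded at $x$. Safe bets characterise common delusional priors in finite structures with no hypothesis about truth.

COROLLARY 1. *Suppose that $X$ is finite or, more generally, that $\Gamma$ has no infinite path. There is a common delusional prior at $\omega$ if and only if there is no safe common belief agreeable bet at $\omega$. There is a full one if and only if there is no safe acceptable bet.*

Next we remove all limits on payoffs.

COROLLARY 2. *There is no common belief agreeable bet at $\omega$, bounded or unbounded, if and only if some component is truthful, carries a prior, and contains no infinite path.*

For finite $X$, Corollary 2 is essentially the theorem of [Bonanno and Nehring (1999)]. Together with Proposition 1, it contains the two implications established by the proof of Theorem 1 in [Hellman (2013)]:

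- In a finite structure with weak common belief in truth, a full prior excludes common belief agreeable bets.
- The absence of such bets yields a prior, which need not be full.

Hellman states these as one equivalence. The next example shows that the two kinds of prior have to be kept apart.

EXAMPLE 4. Let $A$ and $B$ be two-player structures on disjoint sets of states. In $B$ there are two states, each player has one type, and the two distributions are different and have full support. Add a state $\omega$ at which player 1 has her type from $A$ and player 2 has his type from $B$. For both choices of $A$ below, $X=A\cup B$. The structure $B$ forms a truthful component that carries no prior, so weak common belief in truth holds at $\omega$.

If $A$ is a single state, there is neither a common belief agreeable bet nor a full prior. If $A$ is the structure of Example 1, there is both a prior and a common belief agreeable bet. ♦

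EXAMPLE 5. Let the states be $(k,0)$ and $(k,1)$ for $k\ge1$. At $(k,1)$, player 1 is certain of the true state. At all other states she has one type, which gives $(k,0)$ probability $2^{-k}$ for each $k$. Player 2 learns $k$ and gives $(k,0)$ and $(k,1)$ probabilities $2^{-k}$ and $1-2^{-k}$.

The belief graph is connected and truthful, and has no infinite path. Up to scale, the only prior is $\mu(k,0)=2^{-k}$, $\mu(k,1)=1-2^{-k}$, which is improper. By Corollary 2 there is no common belief agreeable bet at all. ♦

For bounded bets, Theorem 1 gives a geometric alternative to the characterisation of [Lehrer and Samet (2014)]. For a set $K$ of types, let $\partial K$ be the set of states adjacent both to a type in $K$ and to a type outside $K$.

COROLLARY 3. *There is no bounded common belief agreeable bet at $\omega$ if and only if there are a truthful component $C$, a prior $\mu$ positive on $C$, and a type $v\in C$ such that*

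$$\inf\{\mu(\partial K): K\subseteq V\cap C\text{ finite},\ v\in K\}=0.$$

## APPENDIX

**Proof of Proposition 1.** In a truthful component, the neighbours of each state are exactly the types that the players have at that state. So for any state $y$ of the component, $b^Q(y)$ is its set of states, and there is strong common belief in truth at $y$.

Conversely, suppose that $y\in X$ and nobody is deluded in the non-empty set $b^Q(y)\subseteq X$. If $x\in b^Q(y)\cap B_v$, then $B_v=b_{i(v)}(x)\subseteq b^Q(y)$. Any component that meets $b^Q(y)$ therefore has all its states in $b^Q(y)$, and is truthful. ∎

The proofs of the theorems need two definitions and three lemmas about networks.

*Definition 7.* A *network* $N$ is a countable directed graph with arc capacities $\kappa(e)\in(0,\infty]$. The capacity $\kappa(F)$ of a set of arcs is the sum of their capacities. A *ray* is a one-way infinite directed path. A set $F$ *blocks* a ray if it contains one of its arcs. Put

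$$\psi_N(u)=\inf\{\kappa(F):F\text{ blocks every ray of }N\text{ that starts at }u\}.$$

The network is *null* if $\psi_N\equiv0$, and *tame* if $\psi_N$ is finite everywhere. It is *regular* if it is tame or if all its tame subnetworks are null. ♦

A subnetwork is obtained by deleting vertices and arcs, and is judged by its own function $\psi$. Subnetworks of tame networks are tame, so subnetworks of regular networks are regular. We use two elementary facts.

**(R1)** If $F$ blocks all rays from $o$, and $z$ is reachable from $o$ by a directed path avoiding $F$, then $F$ blocks all rays from $z$. Otherwise, follow the path until it first meets an unblocked ray from $z$, and continue along that ray.

**(R2)** In a null network, all rays can be blocked by one set of finite capacity. Indeed, block the rays from the $k$th vertex with capacity at most $2^{-k}$ and take the union.

*Definition 8.* For a function $\theta$ from arcs to $[0,\infty)$, let $\mathrm{in}_\theta(u)$ and $\mathrm{out}_\theta(u)$ be its sums over the arcs entering and leaving $u$. It is a *flow* if $\theta\le\kappa$ and

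$$\mathrm{in}_\theta(u)\le \mathrm{out}_\theta(u)<\infty\quad\text{for every vertex }u.$$

Its *divergence* is $d_\theta=\mathrm{out}_\theta-\mathrm{in}_\theta$. It is a *flow from $o$ of value $a$* if $d_\theta=a\mathbf 1_o$. ♦

The first lemma is the standard representation of a flow by a random path; compare Chapter 3 of [Lyons and Peres (2016)].

LEMMA 1. *Let $\theta$ be a flow and let $a=d_\theta(o)$. Then $a\le\psi_N(o)$, and there is a flow from $o$ of value $a$.*

**Proof.** Assume $a>0$. Enumerate the directed cycles. For each in turn, subtract from all its arcs the least current value on the cycle. These functions decrease to a flow $\eta\le\theta$. By dominated convergence at each vertex, $d_\eta=d_\theta$. Every directed cycle has an arc on which $\eta$ vanishes.

Start a random walk at $o$, moving from $u$ along an outgoing arc $e$ with probability $\eta(e)/\mathrm{out}_\eta(u)$. The denominator is positive at $o$, and at every later vertex because $\mathrm{out}_\eta\ge\mathrm{in}_\eta$. The walk cannot repeat a vertex, so it traces a ray.

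Let $h_n(u)$ be $a$ times the probability of visiting $u$ within $n$ steps. Then $h_0=a\mathbf 1_o\le\mathrm{out}_\eta$. If $h_n\le\mathrm{out}_\eta$, then

$$h_{n+1}(w)=a\mathbf 1_o(w)+\sum_{e=(u,w):\ \eta(e)>0}h_n(u)\frac{\eta(e)}{\mathrm{out}_\eta(u)}\le a\mathbf 1_o(w)+\mathrm{in}_\eta(w)\le\mathrm{out}_\eta(w).$$

Hence $\theta'(e):=a\Pr(\text{the walk uses }e)$ satisfies $\theta'\le\eta\le\kappa$. Since the walk is a ray from $o$, the function $\theta'$ is a flow from $o$ of value $a$. If $F$ blocks all rays from $o$, then $a\le\sum_{e\in F}\theta'(e)\le\kappa(F)$. ∎

We need a converse. It is classical when the capacities at each vertex have finite sum (see [Lyons and Peres (2016)], Chapter 3), and [Aharoni et al. (2011)] treat flows between two vertices of a countable network. We need flows to infinity with no summability assumption. Here the maximum flow can be smaller than the minimum cut, as it is in the network arising from Example 3. The next lemma will imply that the two nevertheless vanish together.

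LEMMA 2. *Let $N$ be regular, let $0<a<\psi_N(o)$, and let $w$ be a vertex. One can delete all but finitely many of the arcs leaving $w$ so that $\psi(o)>a$ still holds.*

**Proof.** We may assume that infinitely many arcs leave $w$. Enumerate them, and let $N_k$ be the network that keeps only the first $k$ of them. Suppose that $\psi_{N_k}(o)\le a$ for every $k$. Fix $\varepsilon>0$ with $a+3\varepsilon<\psi_N(o)$. Choose $F_k$ blocking all rays from $o$ in $N_k$, with $\kappa(F_k)\le a+\varepsilon$.

Pass to a subsequence along which each arc is eventually inside $F_k$ or eventually outside it. From now on $k$ ranges over this subsequence. Let $F$ consist of the arcs that are eventually inside. Fatou's lemma gives $\kappa(F)\le a+\varepsilon$, and so $\kappa(F\setminus F_k)\to0$.

Let $R$ be the set of vertices reachable from $o$ in $N$ by directed paths avoiding $F$. Any one such path lies in $N_k$ and avoids $F_k$ when $k$ is large. By (R1),

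$$\text{for each }z\in R\text{ and all large }k,\quad F_k\text{ blocks all rays from }z\text{ in }N_k. \tag{4}$$

Note also that a ray that does not visit $w$ lies in every $N_k$. There are two cases.

1. *Suppose $w\notin R$.* A ray from $o$ that avoids $F$ stays in $R$, so it lies in $N_k$ and meets $F_k$. Thus $F\cup F_k$ blocks all rays from $o$ in $N$. For large $k$ its capacity is at most $a+2\varepsilon$, a contradiction.

2. *Suppose $w\in R$.* We first show that $\psi_N(w)<\infty$. This is immediate if $N$ is tame. Otherwise all tame subnetworks of $N$ are null. By (4), the subnetwork induced on $R\setminus\{w\}$ is tame, and hence null. By (R2), some set $F'$ of finite capacity blocks all its rays. A ray from $w$ that avoids $F$ lies in $R\setminus\{w\}$ after its first vertex. So $F\cup F'$ blocks all rays from $w$, as required.

   Now choose a set $H$ of finite capacity that blocks all rays from $w$ in $N$. Choose a finite $H_0\subseteq H$ with $\kappa(H\setminus H_0)<\varepsilon$. Let $A$ be the finite set of vertices of $R$ that are heads of arcs in $H_0$. Take $k$ so large that $\kappa(F\setminus F_k)<\varepsilon$ and the conclusion of (4) holds for every $z\in A$. The set

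   $$F^*=F_k\cup F\cup(H\setminus H_0)$$

   has capacity at most $a+3\varepsilon$. Hence some ray from $o$ in $N$ avoids it.

   This ray stays in $R$ because it avoids $F$. It visits $w$, since otherwise it would lie in $N_k$ and meet $F_k$. Its tail from $w$ contains an arc of $H$, which must belong to $H_0$. The head $z$ of this arc is in $A$ and comes after $w$. The tail from $z$ therefore does not visit $w$, so it lies in $N_k$. By (4) it meets $F_k$, a contradiction. ∎

LEMMA 3. *Let $N$ be a network with $\psi_N(o)>0$.*

*(i) If $N$ is regular, there is a flow from $o$ of every value $a\in(0,\psi_N(o))$.*

*(ii) Whether or not $N$ is regular, there is a flow from $o$ of some positive value.*

**Proof.** (i) Enumerate the vertices and apply Lemma 2 to each in turn. This gives a decreasing sequence of regular networks, each with $\psi(o)>a$. In their intersection $N'$, finitely many arcs leave each vertex.

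Let $K$ be a finite set of vertices containing $o$. The arcs that leave $K$ in $N'$ are exactly those that leave $K$ at some finite stage. At that stage they block all rays from $o$. Their total capacity therefore exceeds $a$.

Let $K_1\subseteq K_2\subseteq\cdots$ be finite sets that contain $o$ and exhaust the vertices. Form a finite network from the arcs of $N'$ with tail in $K_n$. Merge the vertices outside $K_n$ into a sink, and use the capacities $\min(\kappa,a)$. Every cut between $o$ and the sink has capacity at least $a$. In a finite network the maximum flow value equals the minimum cut capacity ([Ford and Fulkerson (1956)]). So there is a function $\theta_n$ with $0\le\theta_n\le\min(\kappa,a)$ whose divergence on $K_n$ is $a\mathbf 1_o$. Extend it by zero to the other arcs.

A subsequence of $(\theta_n)$ converges on every arc, to $\theta$ say. At each vertex the outgoing sums converge, because they involve a fixed finite set of arcs. Fatou's lemma, applied to the incoming sums, gives

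$$\mathrm{in}_\theta(u)+a\mathbf 1_o(u)\le\mathrm{out}_\theta(u)<\infty.$$

Thus $\theta$ is a flow with $d_\theta(o)\ge a$. Apply Lemma 1 and scale down.

(ii) Delete the vertices that are not reachable from $o$; this does not change $\psi_N(o)$. If the remaining network is regular, use (i). Otherwise it has a tame subnetwork that is not null. Part (i), applied to that subnetwork, gives a flow $\theta$ of some value $a>0$ from some vertex $o'$. Add $a$ to $\theta$ along a directed path from $o$ to $o'$. The result has divergence $a\mathbf 1_o$. The path has finitely many arcs, all of positive capacity, so a small positive multiple of the result is a flow. ∎

**Proof of Theorem 2.** Let $C$ be the component of $v$, so that $\mu$ is positive on $C$. Build a network $N$ from the vertices of $C$ as follows.

- For each type $u\in C$ and each $x\in B_u$, include an arc $(u,x)$ of infinite capacity and an arc $(x,u)$ of capacity $\mu(x)c_{i(u)}(x)$.
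- For each state $x\in C$ and each player $j$ deluded at $x$ with $c_j(x)>0$, attach a new ray starting at $x$. Give all its arcs capacity $\mu(x)c_j(x)$.

We claim that

$$\psi_N(u)=e_\mu(u)\quad\text{for every type }u\in C. \tag{5}$$

The rays from $u$ correspond to the escapes from $u$, except for the finite escapes whose last debt has cost zero. Those can all be intercepted at no cost. Each pair $(i,x)$ of positive cost with $x\in C$ corresponds to one arc whose capacity is that cost. This is the arc from $x$ to the type of $i$ if $i$ is not deluded at $x$, and otherwise the first arc of the attached ray. A blocking set of finite capacity contains no arc from a type to a state. Its arcs on any attached ray can be replaced by the first arc of that ray. This proves (5).

*From bets to flows.* Let $f$ be feasible and tolerable. Using positive and negative parts, put

$$\theta(u,x)=\mu(x)f_{i(u)}(x)^+,\qquad \theta(x,u)=\mu(x)f_{i(u)}(x)^-.$$

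On the ray attached for $(j,x)$, put $\theta=\mu(x)f_j(x)^-$. Feasibility gives $\theta\le\kappa$. It also gives $f_j(x)^-=0$ when $c_j(x)=0$.

At a type $u$, both sums are finite by integrability, and (2) gives $d_\theta(u)=\mu(B_u)E_u(f)\ge0$. At a state $x$,

$$\mathrm{out}_\theta(x)=\mu(x)\sum_{i\in I}f_i(x)^-=\mu(x)\sum_{i\in I}f_i(x)^+\ge\mathrm{in}_\theta(x).$$

At the new vertices the divergence is zero. So $\theta$ is a flow, and Lemma 1 with (5) gives $\mu(B_v)E_v(f)\le e_\mu(v)$. This proves (3).

*From flows to bets.* Let $\theta$ be a flow from $v$ of value $a$. For each type $u\in C$ and $x\in B_u$, put

$$f_{i(u)}(x)=\frac{\theta(u,x)-\theta(x,u)}{\mu(x)}.$$

If a ray with first arc $e$ was attached for $(j,x)$, put $f_j(x)=-\theta(e)/\mu(x)$. Set all other payoffs to zero.

Zero divergence at the states gives $\sum_if_i=0$. Finiteness of the sums at the types gives integrability, and $\theta\le\kappa$ gives feasibility. The gain of a type $u\in C$ is $d_\theta(u)/\mu(B_u)$, and types outside $C$ gain zero. Thus $f$ is tolerable and $E_v(f)=a/\mu(B_v)$.

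By Lemma 3(ii), $e_\mu(v)>0$ now implies $G(v)>0$. The converse follows from (3).

*Equality.* Suppose that all types in $C$ have finite exposure. Let $x\in B_u$, where $u\in C$. A set of finite capacity that blocks the rays from $u$ omits the arc $(u,x)$. By (R1) it blocks the rays from $x$, so $\psi_N(x)<\infty$. In particular, the arcs of each attached ray have finite capacity, so $\psi_N$ is finite at the new vertices too. Hence $N$ is tame, and Lemma 3(i) gives equality in (3).

Finally, $I\times B_u$ contains a debt of every escape from $u$. If $c\le M<\infty$, it follows that $e_\mu(u)\le |I|M\mu(B_u)<\infty$. ∎

Components that carry no prior are handled by the known cycle argument; see [Rodrigues-Neto (2009)], [Hellman and Samet (2012)] and [Hellman (2014)].

LEMMA 4. *If $G(v)=0$, there is a prior that is positive on the component $C$ of $v$ and zero elsewhere.*

**Proof.** For a walk $W=(v_0,x_1,v_1,\dots,x_k,v_k)$ in $\Gamma$, with repetitions allowed, define

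$$r_0=1,\qquad r_l=r_{l-1}\frac{t_{v_{l-1}}(x_l)}{t_{v_l}(x_l)},\qquad r(W)=r_k.$$

For each $l\ge1$, let $i(v_l)$ pay $i(v_{l-1})$ the amount $1/(r_l\,t_{v_l}(x_l))$ at $x_l$. This payment adds $1/r_{l-1}$ to the gain of $v_{l-1}$ and subtracts $1/r_l$ from the gain of $v_l$. It affects no other type.

If $v_0=v_k=v$, the sum of these payments is a bet that gives $v$ the gain $1-1/r(W)$ and all other types the gain zero. It involves finitely many pairs $(i,x)$, in none of which $i$ is deluded at $x$. All its sufficiently small multiples, of either sign, are therefore feasible. Since $G(v)=0$, we must have $r(W)=1$.

The function $r$ is multiplicative under concatenation and is inverted by reversal. So for walks from $v$ to a type $u$, it depends only on $u$. Call this value $m(u)>0$. If $x\in B_u\cap B_{u'}$ with $u,u'\in C$, then $m(u)t_u(x)=m(u')t_{u'}(x)$. Let $\mu(x)$ be this common value for $x\in C$, and zero elsewhere. Then $\mu(B_u)=m(u)$ for $u\in C$, and (2) holds. ∎

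**Proof of Theorem 1.** We first show that for every type $v$,

$$G(v)=0\iff\text{some sealed prior is positive on the component of }v. \tag{6}$$

The implication from right to left follows from (3). For the converse, suppose $G(v)=0$. Let $C$ be the component of $v$, and take $\mu$ from Lemma 4. By Theorem 2, $e_\mu(v)=0$.

Let $u$ be another type in $C$. Fix a directed path from $v$ to $u$ in the network from the proof of Theorem 2. Every set of sufficiently small capacity avoids this path. So (R1) and (5) give $e_\mu(u)=0$. For a type outside $C$, all debts of all escapes have cost zero. Hence $\mu$ is sealed, which proves (6).

(a) If there is a sealed prior, then $G(v)=0$ for some $v$. No feasible bet can then give all types positive gains.

Suppose there is no sealed prior. Enumerate the types as $v_1,v_2,\dots$ and the states of $X$ as $x_1,x_2,\dots$. By (6), for each $v_k$ there is a feasible tolerable bet $f^k$ with $E_{v_k}(f^k)>0$. Put

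$$M_k=\sum_{l\le k}\sum_{x\in B_{v_l}}t_{v_l}(x)\,|f^k_{i(v_l)}(x)|+\sum_{l\le k}\sum_{i\in I}|f^k_i(x_l)|,\qquad \lambda_k=\frac{2^{-k}}{1+M_k},$$

omitting any terms beyond the end of a finite enumeration.

The series $f=\sum_k\lambda_kf^k$ converges absolutely at every state. For each type $u$, its $i(u)$-coordinate also converges absolutely in $L^1(t_u)$. Thus $f$ is a bet, and $E_u(f)=\sum_k\lambda_kE_u(f^k)>0$ for every $u$. It is feasible because $\sum_k\lambda_k\le1$.

(b) There is no feasible acceptable bet exactly when $G\equiv0$. By (6), this holds exactly when each component has a sealed prior that is positive on it. Both condition (2) and the exposure of a type depend only on the values of $\mu$ on that type's component. Such priors can therefore be restricted to their components and combined into one full sealed prior. Conversely, a full sealed prior is positive on every component. ∎

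**Proof of Corollary 1.** Let $c_i(x)=0$ if $i$ is deluded at $x$, and $c_i(x)=\infty$ otherwise. The feasible bets are the safe ones. Every escape is finite and its last debt has cost zero, so every prior is sealed. Apply Theorem 1. ∎

**Proof of Corollary 2.** Let $c\equiv\infty$. Every debt at a state of positive weight has infinite cost. So a prior is sealed exactly when there is no escape in any component on which it is positive. A component has no escape exactly when it is truthful and contains no infinite path. Restricting a prior to a component on which it is positive gives another prior. Apply Theorem 1(a). ∎

**Proof of Corollary 3.** Let $c\equiv1$. Every bounded bet has a feasible positive multiple, and every feasible bet satisfies $-1\le f_i\le|I|-1$.

Suppose that $C$, $\mu$ and $v$ are as in the statement. Every escape from $v$ is infinite, so it leaves each finite set of types $K\ni v$. It then has a debt in $I\times\partial K$, a set of cost $|I|\mu(\partial K)$. Hence $e_\mu(v)=0$, and (3) excludes bounded common belief agreeable bets.

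Conversely, suppose there is no such bet. By Theorem 1(a), some sealed prior $\mu$ is positive on some component $C$. Fix a type $v\in C$. If $C$ were not truthful, there would be a finite escape from $v$. Its finitely many debts would all have positive cost, contradicting $e_\mu(v)=0$. So $C$ is truthful.

Given $\varepsilon>0$, choose a set $S$ of cost below $\varepsilon$ that contains a debt of every escape from $v$. Enumerate the types of $C$ as $u_1,u_2,\dots$. Choose $T_k\subseteq B_{u_k}$ with $B_{u_k}\setminus T_k$ finite and $\mu(T_k)<2^{-k}\varepsilon$. Let $Z$ consist of the states that occur in $S$ or lie in some $T_k$. Then $\mu(Z)<2\varepsilon$.

After $Z$ is deleted from $C$, every vertex has finite degree and no infinite path starts at $v$. By König's lemma, the part still connected to $v$ is finite. Its set of types $K$ satisfies $\partial K\subseteq Z$, so $\mu(\partial K)<2\varepsilon$. ∎
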